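# A relative entropy gap for sparse block models with positive connection rates

Claude

*Autonomous unpublished manuscript*

**We ask when two block models can be told apart from one network of bounded average degree. Take any two models with finitely many blocks and positive connection rates. We show that if the relative entropy between their graph laws is below a small multiple of the number of vertices, then it is bounded by a constant once the degree is reduced by a fixed proportion. Neither model need be Erdős–Rényi. It follows that contiguity has the same threshold as essential equivalence in the sense of Bollobás and Riordan. It also follows that, over a compact family of such models, maximum likelihood is consistent, with exponentially small error probability, whenever any estimator is consistent at some smaller degree.**

block model | contiguity | identifiability | maximum likelihood | cavity method

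Bickel and Chen (1) sought a likelihood criterion that succeeds for every identifiable block model. They obtained one when the average degree grows faster than $\log n$, and the theory of maximum likelihood in that range was developed in ref. 2. They also singled out bounded degree as the case that matters most. There the labels cannot be recovered, and it is not even clear what identifiable should mean, since different block models can produce nearly the same graphs.

Two meanings of "nearly the same" have been studied. Bollobás and Riordan (3) call two models essentially equivalent if they can be coupled to differ in $o(n)$ edges. This says little about statistics, because a single rare subgraph can separate two such models. The statistical notion is contiguity, which rules out every consistent test.

Sharp results on contiguity have concerned comparison with an Erdős–Rényi graph. Following predictions of Decelle et al. (4), Mossel, Neeman and Sly (5) found the threshold for two symmetric blocks, and Hirst (6) studied couplings below it. Banks et al. (7) gave bounds for more blocks, and Coja-Oghlan et al. (8) found the threshold under a convexity condition. The closest result to ours is that of Mossel, Sly and Sohn (9). For general block models tested against Erdős–Rényi, they show that consistent testing, weak recovery and linear relative entropy have the same threshold.

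These arguments use the independence of edges under the null model. To test two communities against three, or one parameter value against another, we need a null model that has its own partly recoverable labels. We treat arbitrary pairs of positive block models, and show that the two meanings agree except possibly at one degree.

## Random Graph Models

A *positive block model* $\theta=(\pi,S)$ consists of a probability vector $\pi$ on $[K]=\{1,\dots,K\}$ and a symmetric $K\times K$ matrix $S$, both with strictly positive entries. At *scale* $\lambda$, each of $n$ vertices receives an independent label $\sigma_v\sim\pi$. Given the labels, pairs are joined independently with probability $\lambda S(\sigma_u,\sigma_v)/n$. Only the graph is observed, and its law is $\mathbb P^\theta_{n,\lambda}$. If $\pi^TS\pi=1$, then $\lambda$ is the limiting average degree.

Let $\theta'$ be a second positive block model, with $K'$ blocks, and put
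$$D_n(\lambda)=\mathrm{KL}\big(\mathbb P^\theta_{n,\lambda}\,\|\,\mathbb P^{\theta'}_{n,\lambda}\big).$$
Deleting edges at random lowers the scale, so $D_n$ is nondecreasing.

## The Entropy Gap

**Theorem 1.** *Let $\theta,\theta'$ be positive block models and let $0<\lambda_0<\lambda_1$. There are $\varepsilon>0$ and $b<\infty$ such that, for all large $n$, $D_n(\lambda_1)\le\varepsilon n$ implies*
$$\mathrm{KL}\big(\mathbb P^\theta_{n,\lambda_0}\|\mathbb P^{\theta'}_{n,\lambda_0}\big)+\mathrm{KL}\big(\mathbb P^{\theta'}_{n,\lambda_0}\|\mathbb P^{\theta}_{n,\lambda_0}\big)\le b.$$

No symmetry, convexity or uniqueness of belief propagation fixed points is assumed. All proofs are in the Appendix.

Define $\lambda_c=\sup\{\lambda:D_n(\lambda)=o(n)\}\in[0,\infty]$.

**Corollary 1.** *For $\lambda<\lambda_c$, the two positive models are mutually contiguous and essentially equivalent. For $\lambda>\lambda_c$ they are neither, and along a subsequence of $n$ a likelihood ratio test separates them with exponentially small errors.*

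The proof of the theorem has three stages.

1. We spend the surplus edges between $\lambda_0$ and $\lambda_1$ on side information that both models can simulate. This produces a common coarsening of the two sets of blocks.
2. With that side information, both posteriors concentrate near a single fixed point of belief propagation.
3. If the posteriors differed by much more than $n^{-1/2}$, their rescaled difference would solve the linearized fixed point equation. We show that this equation has only the zero solution.

Several tools are borrowed. Proving coarse concentration first and sharpening it by a cavity computation follows refs. 9–11. Revealing a few labels to remove correlations comes from refs. 12 and 13. The restricted posterior mass in Lemma 4 is a form of the Franz–Parisi potential (14), and the entropy inequality in Lemma 7 is used as in Yau's method (15).

## Consistency of Maximum Likelihood

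Let $\Theta$ be a compact family of positive block models, that is, a finite disjoint union over $K$ of compact parameter sets. Let $T:\Theta\to\mathbb R^d$ be continuous. For instance, $T$ may be the number of blocks. By the likelihood we mean the probability of the graph, with the labels summed out.

**Corollary 2.** *Suppose some estimator of $T$ is consistent at every point of $\Theta$ at scale $\lambda_0$. Let $\lambda_1>\lambda_0$, $\theta\in\Theta$ and $\eta>0$. There is $c>0$ such that, at scale $\lambda_1$ and for large $n$, with probability at least $1-e^{-cn}$, every maximizer $\hat\theta$ of the likelihood over $\Theta$ satisfies $|T(\hat\theta)-T(\theta)|<\eta$. This remains true if an adversary first changes $cn$ edges.*

Thus, up to an arbitrarily small change of degree, the likelihood finds whatever can be found. This is a bounded degree counterpart of the property sought in ref. 1.

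## Discussion

1. The change of scale cannot be removed. Take two equal blocks, with $S=1+s$ within blocks and $1-s$ between them, against the one-block model $S'=1$. By ref. 5, $\lambda_c=s^{-2}$. Since $D_n/n$ is locally Lipschitz in $\lambda$, uniformly in $n$, we have $D_n(\lambda_c)=o(n)$. The numbers of $k$-cycles are asymptotically independent Poisson variables, with means $\lambda^k(1+s^k)/2k$ and $\lambda^k/2k$ under the two models (5). At $\lambda_c$ the series $\sum_k(\lambda s^2)^k/2k$ diverges, so cycle counts give a consistent test.
2. The constants in Theorem 1 come from compactness and are not explicit. We make no claim that the likelihood can be maximized quickly.

## Open Problems

1. We do not compute $\lambda_c$, and we do not remove the subsequence from Corollary 1.
2. The proof needs finitely many blocks and positive rates. It is natural to expect the gap for the bounded nonparametric models of ref. 1.
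3. Below $\lambda_c$, the limit law of the likelihood ratio remains to be found.

## Appendix

Constants $c,C>0$ do not depend on $n$, and we pass to subsequences freely. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. We write $\xi\approx0$ if, for each $\eta>0$, $|\xi|\le\eta$ w.o.p. We write $\operatorname{av}_v=n^{-1}\sum_v$, and similarly for several indices. Unit vectors are $e_a$. The product $\circ$ and quotients of vectors are coordinatewise.

### A. Marked models

In a *marked model*, the number $N$ of vertices is Poisson$(n)$ and the labels are independent with law $\pi$. Each pair is joined by a Poisson$(\kappa(\sigma_u,\sigma_v)/n)$ number of edges, where $\kappa=\lambda S$. Given the labels, each vertex carries an independent mark, whose density $w_v(\sigma_v)$ relative to a reference probability law lies in $[1/C,C]$.

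The data $\mathcal D$ are the marked multigraph. Up to a factor common to all models, their likelihood is
$$\Lambda(\mathcal D)=\sum_\sigma\prod_v\pi(\sigma_v)w_v(\sigma_v)\prod_{uv\in E}\kappa(\sigma_u,\sigma_v)\exp\Big(-\frac1n\sum_{u<v}\kappa(\sigma_u,\sigma_v)\Big).$$
The posterior is $\mu$, with expectation $\langle\cdot\rangle$. We ignore the event $N>2n$, whose contribution below is exponentially small.

An *edit* adds or deletes an edge or an isolated vertex, or changes the label and mark of a vertex. It changes each term of $\Lambda$ by a bounded factor. Hence $\log\Lambda$ is Lipschitz, and $k$ edits change the posterior on the common vertices by a factor of at most $e^{Ck}$.

**Lemma 1.** *Uniformly over 1-Lipschitz functions $F$ of $(\mathcal D,\sigma)$, we have $(F-\mathbb EF)/n\approx0$.*

*Proof.* Given the vertices, labels and marks, the edges form a Poisson process of total intensity $O(n)$. So the centered log moment generating function of $F$ at $u$ is at most $Cn(e^{|u|}-1-|u|)$. The conditional mean changes by $O(1)$ when a vertex is changed, added or removed. Apply the bounded differences inequality (16) and the tail bound for $N$. ∎

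In particular, the $\eta n$-neighborhood of an event whose probability is bounded below holds w.o.p. We call this *blowing up*.

Two sequences of marked models are *close* if $\int\min(d\mathbb P,d\mathbb P')=e^{-o(n)}$. This follows from $\mathrm{KL}=o(n)$, since the integral is at least $\frac12e^{-\mathrm{KL}}$. It is preserved when the same randomized map is applied to both.

For close models, Lemma 1 shows that the two means of any 1-Lipschitz function of the data differ by $o(n)$. The two means of $\log(\Lambda/\Lambda')$ have opposite signs. Therefore both relative entropies are $o(n)$, and $n^{-1}\log(\Lambda/\Lambda')\approx0$ under both laws. The same events then hold w.o.p. under both.

*Reduction.* Bernoulli and Poisson edges can be coupled with $O(1)$ expected edits, and the corresponding log likelihood ratios differ by $O(1+|E|/n)$. So Poisson edges change the relative entropy by $O(1)$. Making $N$ Poisson raises it by at most $O(\sqrt n)$. It also retains at least the fraction $\mathbb P(N\ge n)$ of it, by restriction to $n$ vertices.

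Suppose Theorem 1 fails. Then, along a subsequence, the unmarked Poisson models are close at $\lambda_1$, while one relative entropy at $\lambda_0$ tends to infinity. Closeness is symmetric, so we may assume that this is the entropy of $\theta$ relative to $\theta'$. We derive a contradiction.

### B. Shared classes

A finite set $X$ is *shared at scale* $\lambda$ if there are surjections $f:[K]\to X$ and $f':[K']\to X$, and a positive finite stochastic matrix $W$ with linearly independent rows indexed by $X$, such that the two models with marks drawn from $W(f(\sigma_v),\cdot)$ and $W(f'(\sigma_v),\cdot)$ are close.

A single point is shared at $\lambda_1$. Choose a subsequence, a scale $\lambda_2>\lambda_0$ and a shared $X$ with $|X|$ as large as possible. Fix $\lambda_+\in(\lambda_0,\lambda_2)$. Call $x_v=f(\sigma_v)$ the *class* of $v$. From now on $\kappa=\lambda_0S$.

Give $\mathbb R^K$ the inner product $(u,u')=\sum_au_au'_a/\pi_a$, with norm $|\cdot|$. A dot denotes the ordinary scalar product. There is an orthogonal decomposition $\mathbb R^K=\mathcal B\oplus\mathcal F$, where $\mathcal B$ is spanned by the conditional laws $\pi(\cdot\mid x)$, and $\mathcal F$ consists of the vectors that sum to zero on each class. We identify $\mathcal B$ with $\mathbb R^X$ by $\pi(\cdot\mid x)\leftrightarrow e_x$. A superscript $\mathcal F$ denotes the component in $\mathcal F$.

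Let $\Pi$ be the orthogonal projection with kernel $\mathcal F\cap\ker\kappa$, so that $\kappa\Pi=\kappa$. Put
$$\psi_v=\Pi e_{\sigma_v},\qquad m_v=\langle\psi_v\rangle=p_v+m_v^{\mathcal F}.$$
Thus $p_v\in\mathcal B$ is the posterior law of $x_v$. Primes denote the same objects for $\theta'$. *Pinning at rate* $\delta$ means revealing each label independently with probability $\delta$.

**Lemma 2.** *The following hold in both models.*

*(a) The matrix $\kappa$ maps $\mathcal B$ to functions of the class. The resulting block model on $X$ is the same for $\theta$ and $\theta'$.*

*(b) Uniformly over randomized statistics $\tau\in[-1,1]^N$ of the data at scale $\lambda_+$ with marks $W$, we have $\operatorname{av}_v\tau_v\psi_v^{\mathcal F}\approx0$.*

*(c) If $m_v^\delta$ is computed from these data, or coarser data, with pinning at rate at most $\delta$, then $\lim_{\delta\to0}\limsup_n\mathbb E\operatorname{av}_v|(m_v^\delta)^{\mathcal F}|^2=0$.*

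*Proof.* It suffices to treat $\tau\in[0,1]^N$. We claim that the distance from $g_n=\operatorname{av}_v\tau_vSe_{\sigma_v}$ to the functions of the class is $\approx0$, uniformly in $\tau$. Otherwise there are a subsequence, a choice of $\tau$, and a vector $g$ that is not a function of the class, such that an event $\mathcal A=\{g_n=g+o(1)\}$ has probability $e^{-o(n)}$.

Generate the data at $\lambda_2$ and split the edges at random into old ones, of scale $\lambda_+$, and new ones. Compute $\tau$ from the old data. Orient each new edge by a fair coin, and keep it with probability equal to $\tau$ at its head. Let $Y_v$ be the number of kept edges with tail $v$, plus an independent Poisson(1) variable, truncated at $K+K'$.

Given the old data, $\tau$ and $\sigma$, the $Y_v$ are independent. Up to a factor $1+O(1/n)$, $Y_v$ has law $V(g_n(\sigma_v))$, where $V(\gamma)$ is the truncated Poisson law with parameter $1+(\lambda_2-\lambda_+)\gamma/2$. Make the same construction under $\theta'$, using the same rule for $\tau$.

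By closeness at $\lambda_2$, we may discard at most half of $\mathcal A$ and assume that the likelihood ratio on it is $e^{o(n)}$. The law of (old data, $Y$) restricted to $\mathcal A$ then has mass $e^{-o(n)}$, and is bounded by $e^{o(n)}$ times each of the following:

- the $\theta$ model at $\lambda_+$ with additional marks $V(g(\sigma_v))$;
- the sum of the $\theta'$ models at $\lambda_+$ with additional marks $V(g'(\sigma_v))$, over $g'$ in a bounded grid of mesh $1/n$.

The grid has polynomial size, so one term of the sum is close to the first model. Along a subsequence its $g'$ converges, and we may replace $g'$ by its limit.

Close models have the same limiting frequencies of marks. The laws $V(\gamma)$ for at most $K+K'$ distinct values of $\gamma$ are linearly independent, by the Vandermonde determinant. Hence $(f,g)$ under $\pi$ and $(f',g')$ under $\pi'$ have the same law. Its support is shared at $\lambda_+$ and is larger than $X$. This contradiction proves the claim, and the primed case is symmetric.

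Now take $\tau_v$ to be a function of the mark at $v$. Since $W$ has independent rows, the claim shows that $\kappa\mathcal B$ consists of functions of the class. The frequencies of marks, and of pairs of marks on edges, agree in the two models. This gives (a). By symmetry of $\kappa$, vectors in $\kappa\mathcal F$ have $\pi$-mean zero on each class. As $\kappa$ is injective on $\Pi\mathcal F$, the claim gives (b).

At most $2\delta n$ labels are pinned w.o.p., and they can be guessed with probability at least $K^{-2\delta n}$. So for each $\eta$ and small enough $\delta$, the bound $\eta$ in (b) also holds w.o.p. for statistics that use the pins. Apply this to the coordinates of $(m_v^\delta)^{\mathcal F}$ and take expectations. Jensen's inequality covers coarser data. ∎

By (a), if $m\in\mathcal B$, then $u\mapsto m\circ\kappa u$ preserves both $\mathcal B$ and $\mathcal F$.

### C. Side information and concentration

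We now fix the marks. Let $\varpi_l$ be uniform on $[1-\beta_l,1+\beta_l]^X$, where $\beta_l=\beta2^{-l}$. A vertex of class $x$ receives independent marks $w^{(l)}$, $l=0,1,\dots$, with density $w\mapsto w(x)$ relative to $\varpi_l$. The vector
$$\hat e^{(l)}=3(w^{(l)}-\mathbf 1)/\beta_l^2$$
is bounded and has mean $e_x$. Mark 0 is erased, that is, replaced by $\mathbf 1$, with probability $1-t$.

For small $\beta$, these marks can be simulated from $W$. Indeed, $W$ admits an unbiased estimate $\hat e$ of $e_x$ whose coordinates sum to one, and $\sum_x\hat e(x)\prod_lw^{(l)}(x)$ is then a nonnegative density.

Let $\mathbb P,\mathbb P'$ be the two models at scale $\lambda_0$ with these marks. They are close, Lemma 2 applies to them, and $\mathrm{KL}(\mathbb P\|\mathbb P')\to\infty$ for any choice of $t$.

We also need perturbations of $\mathbb P$. Let $y$ range over a countable dense set of continuous $\mathbb R^X$-valued functions with $\int y\,d\varpi_1=0$. Put $h=n^{-1/4}$. The model $\mathbb P^y$ gives mark 1 the density $w(x)+hy(w)(x)$. Then $\mathrm{KL}(\mathbb P\|\mathbb P^y)=O(nh^2)$.

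**Lemma 3.** *There is a convergent sequence $t=t_n$ for which*
$$\mathbb E\operatorname{av}_v|p_v-p'_v|^2\to0,\qquad \mathbb E\operatorname{av}_v|p_v-p^y_v|^2=O(h^2)\ \text{ for each }y,\tag{1}$$
*and, in each of the models $\mathbb P$ and $\mathbb P'$,*
$$\mathbb E\operatorname{av}_{v,j}|\mathrm{Cov}_\mu(e_{x_v},e_{x_j})|^2=O(1/n),\tag{2}$$
$$\lim_{\delta\to0}\limsup_n\mathbb E\operatorname{av}_v|m_v^\delta-m_v|^2=0,\qquad \lim_{l\to\infty}\limsup_n\mathbb E\operatorname{av}_v|p_v^{-l}-m_v|^2=0.\tag{3}$$
*Here $m^\delta$ uses pinning at rate $\delta$, and $p^{-l}$ omits mark $l$ at every vertex.*

*Proof.* Consider two laws that generate mark 0 from the classes in the same way, with class posteriors $p$ and $\tilde p$. The derivative in $t$ of their relative entropy is the sum over $v$ of the conditional relative entropies of $w_v^{(0)}$. By Pinsker's inequality and the existence of $\hat e^{(0)}$, each term dominates the squared difference of the class posteriors computed without that mark. Bayes' update by the mark is Lipschitz. Hence
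$$\int_0^1\mathbb E\sum_v|p_v-\tilde p_v|^2\,dt\le C\,\mathrm{KL}\big|_{t=1}.$$

Apply this to $(\mathbb P,\mathbb P')$ and to $(\mathbb P,\mathbb P^y)$. Apply it also to data containing a variable $Y$, compared with the same data containing an independent copy of $Y$, given $N$. Take for $Y$ the class of one random vertex, the pins at rate $2^{-i}$, or the marks numbered $l\ge1$. The relative entropies are $O(1)$, $O(2^{-i}n)$ and $O(4^{-l}n)$, respectively.

Divide each integrand by its bound and form a summable combination, with weights $2^{-i/2}$ and $2^{-l}$ for the last two families. Choose $t_n$ at which the combination is bounded. Lemma 2(c) handles the $\mathcal F$ components in Eq. 3. ∎

For independent posterior samples $\sigma^1,\sigma^2$, put
$$\bar\psi_v=\psi_v-m_v,\qquad R=\operatorname{av}_v(\bar\psi_v^1,\bar\psi_v^2),\qquad \Gamma_{vj}=\langle\bar\psi_v\otimes\bar\psi_j\rangle.$$
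A tilde will refer to the posterior of any one of $\mathbb P,\mathbb P',\mathbb P^y$. **The data are drawn from $\mathbb P$ unless we say otherwise.**

**Lemma 4.** *(a) For each $\eta>0$ there is $c>0$ such that, w.o.p., $\tilde\mu^{\otimes2}(|\tilde R|>\eta)\le e^{-cn}$. On this event, every probability law bounded by $e^{cn/3}\tilde\mu$ has means $\hat m_v$ satisfying $\operatorname{av}_v|\hat m_v-\tilde m_v|^2\le2\eta$.*

*(b) We have $\operatorname{av}_v(|\tilde m_v^{\mathcal F}|^2+|\tilde p_v-p_v|^2)\approx0$. Along a subsequence there is a nonrandom law $\nu$ with mean $\pi$ such that $\operatorname{av}_v\varphi(p_v)-\int\varphi\,d\nu\approx0$ for every continuous $\varphi$.*

*Proof.* Consider $\mu$ first, and let $\sigma$ be the true labels. Draw $\lceil e^{2cn}\rceil$ posterior samples $\tau$, and let $\iota$ record the index and sign of one that maximizes
$$\big|\operatorname{av}_v(\psi_v(\sigma)-m_v,\psi_v(\tau))\big|.\tag{4}$$
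The entropy of $\iota$ is at most $2cn+O(1)$. By the chain rule and Pinsker's inequality, there is a pinning rate in $[0,\delta]$ at which conditioning on $\iota$, given the samples, changes the posterior means by at most $Cc/\delta$ in mean square. By Eq. 3, the expected maximum is arbitrarily small if first $\delta$ and then $c$ are small. So, with probability at least $3/4$, the posterior mass of the $\tau$ for which Eq. 4 exceeds $\eta$ is at most $e^{-cn}$.

Next, by Eq. 3, for large $l$ we have $\operatorname{av}_v|m_v-p_v^{-l}|^2\le\eta^2$ with probability at least $7/8$. The quantity $\operatorname{av}_v(p_v^{-l},\psi_v(\sigma))$ is linear in the $e_{x_v}$, with coefficients that do not use mark $l$. By Hoeffding's inequality, it is w.o.p. within $\eta$ of the statistic obtained by substituting $\hat e^{(l)}_v$ for $e_{x_v}$. Since $\sigma$ is a posterior sample, w.o.p. the same is true for all $\tau$ outside a set of exponentially small posterior mass.

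Let $O(\sigma,\tau)=\operatorname{av}_v(\psi_v(\sigma),\psi_v(\tau))$. Combining the two steps and discretizing the statistic, we find a number $o_n$ for which the event
$$\mu\{\tau:|O(\sigma,\tau)-o_n|>C\eta\}\le e^{-cn}$$
has probability bounded below. Making $k$ edits to $(\mathcal D,\sigma)$ changes $O$ by at most $Ck/n$, and posterior masses by a factor of at most $e^{Ck}$. By blowing up, the event holds w.o.p., with new constants.

Thus, w.o.p., $O$ is exponentially concentrated under $\mu^{\otimes2}$. So is its average over either argument. As $R$ is $O$ centered in both arguments, the first assertion follows. The second holds because $\operatorname{av}_v|\hat m_v-m_v|^2$ is the mean of $R$ for two samples from the new law.

The same proof applies to $\mu'$ under $\mathbb P'$, and closeness transfers the result to $\mathbb P$. For $\mu^y$, use $\mu^y\le e^{Chn}\mu$.

The quantities in the first part of (b) tend to zero in probability by Lemma 2(c) and Eq. 1, with $m'^{\mathcal F}$ treated under $\mathbb P'$. By (a), a small multiple of $n$ edits changes them little. Blowing up and closeness give the assertion for $\mu$ and $\mu'$, and (a) gives it for $\mu^y$. Finally, take $\nu$ in the support of a subsequential limit law of the empirical distribution of the $p_v$, and blow up in the same way. ∎

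### D. Attaching a tree

Fix $r\ge1$. Let $\mathfrak t$ be an ordered rooted tree of depth at most $r$. Its vertices of depth less than $r$ are *interior* and carry marks. Its $k$ vertices of depth $r$ are *leaves*. The measure $\mathcal Q_r$ gives weight $1/i!$ to each interior vertex with $i$ children, and the reference law to the marks. By induction on $r$, $\int C^{|\mathfrak t|}d\mathcal Q_r<\infty$ for every $C$. This justifies the integrations over trees below.

For vectors $m_0,\dots,m_k$, let $z(m_0;m_1,\dots,m_k)$ be the following function of the interior labels:
$$\prod_u\pi(\sigma_u)w_u(\sigma_u)e^{-(\kappa m_0)(\sigma_u)}\prod_{uu'}\kappa(\sigma_u,\sigma_{u'})\prod_{l=1}^k(\kappa m_l)(\sigma_{\mathrm{parent}(l)}).$$
The first two products run over interior vertices and interior edges. Let $\Phi(m_0;m_1,\dots,m_k)$ be $\Pi$ applied to the root marginal of $z/\|z\|_1$. If all arguments lie in $\mathcal B$, then $\Phi\in\mathcal B$, and $\Phi$ and $\|z\|_1$ are the same for both models, by Lemma 2(a).

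For $J=(v_1,\dots,v_k)$, form $\mathcal D\oplus_J\mathfrak t$ by identifying leaf $l$ with $v_l$. Put $\mathbf z=z(\operatorname{av}\psi;\psi_{v_1},\dots,\psi_{v_k})$. In each model, the new posterior is the old one reweighted by $\mathbf z$, up to an error $C^{|\mathfrak t|}/n$. The Mecke formula for Poisson processes (17) gives, for bounded $F$,
$$\mathbb E\operatorname{av}_oF(\mathcal D,o)=\mathbb E\int\mathcal Q_r(d\mathfrak t)\operatorname{av}_J\langle\|\mathbf z\|_1\rangle\,F(\mathcal D\oplus_J\mathfrak t,\mathrm{root})+O(1/n).\tag{5}$$
The error accounts for short cycles, repeated leaves and nonedges between interior vertices. Because $N$ is Poisson, $\mathcal D$ has the same law on both sides.

Expand $\mathbf z$ about $(\operatorname{av}m;m_J)$. It is multilinear in the leaves and entire in $m_0$, and each factor $\operatorname{av}\bar\psi$ is an average over one more vertex. Use Jensen's inequality and the identity
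$$\operatorname{av}_{v_1,\dots,v_i}|\langle\bar\psi_{v_1}\otimes\dots\otimes\bar\psi_{v_i}\rangle|^2=\langle R^i\rangle.\tag{6}$$
For any of our posteriors, this gives
$$\langle\mathbf z\rangle=z(\operatorname{av}m;m_J)+\zeta,\qquad \operatorname{av}_J|\zeta|^2\le C^{|\mathfrak t|}\langle R^2\rangle,\tag{7}$$
$$\langle\mathbf z\otimes\bar\psi_j\rangle=dz\big[\operatorname{av}_v\Gamma_{vj};\Gamma_{v_1j},\dots,\Gamma_{v_kj}\big]+\zeta',\qquad \operatorname{av}_{J,j}|\zeta'|^2\le C^{|\mathfrak t|}\langle|R|^3\rangle,\tag{8}$$
where $dz$ is the differential at $(\operatorname{av}m;m_J)$.

Every term of $\zeta$ has at least two centered factors. So even when one $v_l$ is held fixed, the average of $|\zeta|^2$ over the others is at most $C^{|\mathfrak t|}\langle|R|\rangle$. Also, for any real function $F$ of the labels, centered as $\bar F$,
$$\operatorname{av}_j|\mathrm{Cov}_\mu(F,\psi_j)|^2=\langle\bar F^1\bar F^2R\rangle\le\mathrm{Var}_\mu(F)\langle R^2\rangle^{1/2}.\tag{9}$$

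We call $(\pi;p_{v_1},\dots,p_{v_k})$ the *reference point*. By Lemma 4 and Eq. 7, the measure in Eq. 5 converges to $\|z(\pi;m_1,\dots,m_k)\|_1\,d\mathcal Q_r\,d\nu^{\otimes k}$. We denote expectation under this limit by $\mathbf E$.

For $r=1$, the limit has a root label $\sigma\sim\pi$, its marks, and children whose messages $m_l$ form a Poisson process of intensity $(\kappa m)(\sigma)\nu(dm)$. By Eq. 5, the root message $M=\Phi$ again has law $\nu$. Adding a child with message $m$ changes $M$ to $M\circ\kappa m/(M\cdot\kappa m)$, and
$$\mathbf E\sum_lF(m_l,\text{the star without }l)=\int\mathbf E\big[(M\cdot\kappa m)F(m,\text{the star})\big]\nu(dm).\tag{10}$$

For probability vectors $m_1,\dots,m_r$, put
$$L=\mathrm{diag}(m_1)\,\kappa\,\mathrm{diag}(m_2)\cdots\kappa\,\mathrm{diag}(m_r),\qquad Z=\mathbf 1^TL\mathbf 1,\qquad \alpha=\|\wedge^2L\|/Z^2.$$
Here $\wedge^2L$ is the matrix of $2\times2$ minors. The *side message* of a vertex on a path is its message computed without the path edges. By iteration of Eq. 10, the side messages along paths of $r$ vertices from the root have intensity $Z\,d\nu^{\otimes r}$.

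The joint law of the two end labels is $L/Z$. Its covariance matrix has norm comparable to $\alpha$: each covariance is a sum of minors, and $L/Z$ is a rank one matrix plus that covariance. Define
$$\chi_r(\nu)=\int Z\alpha^2\,d\nu^{\otimes r}.$$

### E. Stability

**Lemma 5.** *In both models, $\chi_r(\nu)\to0$ as $r\to\infty$.*

*Proof.* We treat each model under its own law.

*Step 1: a uniform bound.* Let $\kappa$ be any fixed positive symmetric matrix, and let $\omega$ be any law on the simplex. Define $\hat\chi_r$ as $\chi_r$, with $\wedge^2(L\kappa)$ in place of $\wedge^2L$. Then $\hat\chi_r\le C\chi_r$ and $\chi_{r+1}\le C\hat\chi_r$.

When two paths are joined, $L\kappa$ is multiplicative, and $Z$ is multiplicative up to a bounded factor. Hence $C\hat\chi_r$ is submultiplicative, and $\rho(\omega)=\lim\hat\chi_r(\omega)^{1/r}$ exists. Moreover, $\hat\chi_{ir}$ is within a factor $C^i$ of $\|\mathsf A_r^i\|$, where
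$$\mathsf A_r=\int\wedge^2(L\kappa)\otimes\wedge^2(L\kappa)\,Z^{-3}\,d\omega^{\otimes r}.$$
So $\rho$ is the uniform limit of the continuous functions $(\text{spectral radius of }\mathsf A_r)^{1/r}$, and $\{\rho\le1\}$ is compact.

Given $\gamma>1$, each point of this set has a neighborhood on which $C\hat\chi_r<\gamma^r$ for some $r$. A finite cover and submultiplicativity give
$$\chi_r(\omega)\le C_\gamma\gamma^r\quad\text{for all }r\text{, whenever }\rho(\omega)\le1.\tag{11}$$

*Step 2: the $\mathcal F$ directions.* Let $\vartheta=\lambda_+/\lambda_0>1$. Add edges to reach scale $\lambda_+$, and pin. By the chain rule, some pinning rate in $[0,\delta]$ gives
$$\mathbb E\operatorname{av}_{v,j}|\mathrm{Cov}(e_{\sigma_v},e_{\sigma_j})|^2\le C/(\delta n).$$
By Eq. 6 for the vectors $e_{\sigma_v}$, the posterior of finitely many random vertices is asymptotically a product. Let $\omega_\delta$ be a subsequential limit in law of the empirical distribution of the marginals.

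By the Mecke formula for edges, the limit of
$$\frac1n\mathbb E\sum_{\text{paths of }r\text{ vertices}}|\mathrm{Cov}(e_{\sigma_{\rm first}},e_{\sigma_{\rm last}})|^2\tag{12}$$
is comparable to $\mathbb E\chi_r(\omega_\delta)$, computed with the matrix $\vartheta\kappa$. The expected number of pairs of distinct paths of bounded length with the same ends is $O(1)$. So these limits sum over $r$ to at most $C/\delta$, and $\rho(\omega_\delta)\le1$ almost surely. By Eq. 11, the limit of Eq. 12 is at most $C\vartheta^{r/2}$, with $C$ independent of $\delta$ and $r$.

By Lemma 2(c) and Cauchy–Schwarz, the same bound holds with $\langle\psi^{\mathcal F}_{\rm first}\otimes\psi^{\mathcal F}_{\rm last}\rangle$ in place of the covariance, up to an error that vanishes as $\delta\to0$ for fixed $r$. The corresponding posterior mean under $\mathbb P$ is a conditional expectation of this one. A path survives thinning to $\lambda_0$ with probability $\vartheta^{-(r-1)}$, independently of the larger data. Jensen's inequality therefore gives, under $\mathbb P$,
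$$\limsup_n\frac1n\mathbb E\sum_{\text{paths of }r\text{ vertices}}|\langle\psi^{\mathcal F}_{\rm first}\otimes\psi^{\mathcal F}_{\rm last}\rangle|^2\le C\vartheta^{-r/2}.$$

*Step 3.* By Eq. 2, the analogous limits for the covariances of the end classes are summable in $r$. Section D, applied at depth $r$, identifies both limits as integrals against $Z\,d\nu^{\otimes r}$. There the $\mathcal B$ and $\mathcal F$ components of the two ends are uncorrelated, since all side messages lie in $\mathcal B$. Hence
$$\int Z\,|\mathrm{Cov}(\psi_{\rm first},\psi_{\rm last})|^2\,d\nu^{\otimes r}\to0.$$
Finally, $\kappa L\kappa/Z$ is a rank one matrix plus $\kappa\,\mathrm{Cov}(\psi_{\rm first},\psi_{\rm last})\,\kappa$. So a constant times this integral bounds $\chi_{r+2}(\nu)$. ∎

### F. The linearized equation

For $a\in L^2(\nu;\mathbb R^K)$, define on the limiting star
$$u_a=\sum_l\frac{\kappa a(m_l)}{\kappa m_l}-\kappa\int a\,d\nu,\qquad \dot M_a=M\circ\big(u_a-(M\cdot u_a)\mathbf 1\big),\qquad \mathcal La=\Pi\,\mathbf E[\dot M_a\mid M].$$
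Thus $\Pi\dot M_a$ is the derivative of $\Phi$ in the direction $(\int a\,d\nu;a(m_1),\dots,a(m_k))$. The operator $\mathcal L$ preserves $\mathcal B$-valued and $\mathcal F$-valued functions, and on the former it is the same for both models.

A *field* is a bounded vector $\Delta_v=\Delta_v(\mathcal D,j)$ that does not depend on the numbering of the vertices. It may depend on an auxiliary vertex $j$. Put $\|\Delta\|^2=\mathbb E\operatorname{av}_{v,j}|\Delta_v|^2$.

Let $A_0,\dots,A_k$ be the partial derivatives of $\Phi$, for either model, at the reference point. Let $\alpha_l$ be the value of $\alpha$ there for the path from the root to the parent of leaf $l$. It does not depend on $v_l$.

Suppose $n\varepsilon_n^2\to\infty$. We call $\Delta$ *linear at scale* $\varepsilon=\varepsilon_n$ if $\|\Delta\|=O(\varepsilon)$ and the following hold for every $r$ when a tree is attached. Errors are measured in $L^2$ of the measure in Eq. 5, averaged over $j$.

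I. We have $\Delta_{\rm root}=A_0\operatorname{av}\Delta+\sum_ld_l+o(\varepsilon)$, where
$$|d_l|\le C\alpha_l|\Delta_{v_l}|,\qquad |d_l-A_l\Delta_{v_l}|\le C^{|\mathfrak t|}s_{v_l}|\Delta_{v_l}|,$$
for numbers $s_v(\mathcal D)$ with $\operatorname{av}s_v^2\approx0$. The first constant is independent of $r$.

II. At a uniformly chosen old vertex, $\Delta$ changes by $o(\varepsilon)$.

Here is how we shall check I. Suppose $\Delta_{\rm root}$ is, up to $o(\varepsilon)$, a derivative or a difference of $\Phi$ in the direction $(\operatorname{av}\Delta;\Delta_J)$, at arguments whose mean square distance from the reference point is $\approx0$. Write a difference as an integral of derivatives. In the term for leaf $l$, move all the other arguments to the reference point. This costs $o(\varepsilon)$, because the other leaves are averaged independently of $v_l$. The term for $m_0$ is treated likewise.

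What remains for leaf $l$ is an average of derivatives of
$$m\mapsto\Pi L\kappa m/(\mathbf 1^TL\kappa m).$$
By the quotient rule these have norm at most $C\alpha_l$, and smoothness gives the second bound on $d_l$. In particular, $\Delta$ need not be small at every vertex.

For a continuous vector function $\varphi$, put $U(\varphi)=\operatorname{av}_v\varphi(p_v)\cdot\Delta_v$.

**Lemma 6.** *Let $\Delta$ be linear at scale $\varepsilon$. Along a subsequence,*
$$\mathcal K(\varphi,\varphi')=\lim\varepsilon^{-2}\,\mathbb E\operatorname{av}_jU(\varphi)U(\varphi')=\int\varphi\cdot a_{\varphi'}\,d\nu,$$
*where $a_{\varphi'}\in L^2(\nu)$ satisfies $a_{\varphi'}=\mathcal La_{\varphi'}$. If $\mathcal K=0$, then $\|\Delta\|=o(\varepsilon)$.*

*Proof.* By Cauchy–Schwarz and Lemma 4(b), the limits are bounded by $C\|\varphi\|_{L^2(\nu)}\|\varphi'\|_{L^2(\nu)}$. A diagonal argument and the Riesz representation theorem give $a_{\varphi'}$.

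Apply Eq. 5 with $r=1$ to $\operatorname{av}_j(\varphi(p_o)\cdot\Delta_o)U(\varphi')$. By II and Eq. 9, attaching the star changes $U(\varphi')$ by $o(\varepsilon)$. We may therefore use its old value, which does not depend on $J$. Substitute I for $\Delta_o$.

Conditionally on $(\mathcal D,j)$, Cauchy–Schwarz lets us replace $d_l$ by $A_l\Delta_{v_l}$, and replace $p_o$ and the weight by their reference values. The error is $\operatorname{av}_v|\Delta_v|^2$ times a quantity that is $\approx0$. Averaging over the other leaves yields $\int\varphi\cdot a_{\varphi'}\,d\nu=\int\varphi\cdot\mathcal La_{\varphi'}\,d\nu$.

Now square I at depth $r$ and apply Eq. 5. In the term $|d_l|^2$, replace the factor of leaf $l$ in $\mathbf z$ by 1. This changes the weight by a bounded factor. Neither the weight nor $\alpha_l$ then involves $v_l$. So these terms total at most $C\chi_r(\nu)\|\Delta\|^2+o(\varepsilon^2)$, with $C$ independent of $r$.

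Every other term involves $\Delta$ at two independently averaged vertices, counting $\operatorname{av}\Delta$ as one such average. The replacements made above are again allowed by Cauchy–Schwarz. These terms therefore total
$$\mathbb E\operatorname{av}_{v,v',j}\Delta_v\cdot G(p_v,p_{v'})\Delta_{v'}+o(\varepsilon^2)$$
for a continuous matrix function $G$. Approximate $G$ uniformly by finite sums of tensor products. If $\mathcal K=0$, the total is $o(\varepsilon^2)$. By Lemma 5 we may choose $r$ with $C\chi_r(\nu)<1/2$, and the result follows. ∎

**Lemma 7.** *If $n\varepsilon^2\to\infty$ and $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=O(n\varepsilon^2)$, then $\|\tilde\Gamma\|+\|\tilde m^{\mathcal F}\|=o(\varepsilon)$.*

*Proof. Step 1: the equation $a=\mathcal La$ has no nonzero $\mathcal F$-valued solution.* For such an $a$ we have $M\cdot u_a=0$. Given the root label $\sigma$, $u_a(\sigma)$ is a compensated Poisson sum. So $\mathbf E\dot M_a=0$, and hence $\int a\,d\nu=0$.

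Iterating the equation with Eq. 10 gives, for Lipschitz $\varphi$,
$$\int\varphi\cdot a\,d\nu=\iint\Big[\varphi\Big(\frac{L\kappa m}{\mathbf 1^TL\kappa m}\Big)-\varphi\Big(\frac{L\kappa\pi}{\mathbf 1^TL\kappa\pi}\Big)\Big]\cdot\Pi L\kappa a(m)\,\nu(dm)\,d\nu^{\otimes r}.$$
The subtracted term integrates to zero, and the bracket is $O(\alpha)$.

The vectors $L\kappa\pi\in\mathcal B$ and $L\kappa a(m)\in\mathcal F$ are orthogonal, and the first has norm comparable to $Z$. Taking their wedge product gives $|L\kappa a(m)|\le CZ\alpha|a(m)|$. So the integral is $O(\chi_r(\nu))$, and $a=0$.

*Step 2: covariances.* If the assertion for $\tilde\Gamma$ fails, pass to a subsequence and replace $\varepsilon$ by $\|\tilde\Gamma\|$. The hypotheses still hold. In this step, brackets refer to $\tilde\mu$. We have $\mathbb E\langle\tilde R^2\rangle=\varepsilon^2$, and Lemma 4(a) gives $\mathbb E\langle|\tilde R|^3\rangle=o(\varepsilon^2)$.

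We check that each column of $\tilde\Gamma_{vj}$ is linear at scale $\varepsilon$. The covariance of the root with $\psi_j$ is obtained by differentiating the normalized root marginal at $\langle\mathbf z\rangle$ in the direction $\langle\mathbf z\otimes\bar\psi_j\rangle$. Eq. 8, together with the bound on $\zeta$ with one leaf fixed, makes this the derivative of $\Phi$ up to $o(\varepsilon)$. The $O(h)$ change of marks in $\mathbb P^y$ also contributes $o(\varepsilon)$. This gives I.

For II, expand $\langle\|\mathbf z\|_1\bar\psi_v\otimes\bar\psi_j\rangle$ as in Eq. 8. Terms with a third centered factor are $o(\varepsilon)$, and Eq. 7 handles the normalization. Recentering subtracts the product of the changes in $\tilde m_v$ and $\tilde m_j$. Its mean square is at most $C^{|\mathfrak t|}\langle\tilde R^2\rangle^{3/2}$, by Eq. 8 for one factor and Eq. 9 for the other. This gives II.

By Lemma 6 and Step 1, the functions $a_{\varphi'}$ are $\mathcal B$-valued. It remains to show that $\mathcal K(\varphi,\varphi)=0$ when each $\varphi(p)$ is a function of the class. In that case $U(\varphi)$ is a coordinate of
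$$\mathrm{Cov}_{\tilde\mu}\big(\operatorname{av}_v\varphi(p_v)\cdot e_{x_v},\ \psi_j\big).$$
Omitting mark $l$ changes $\mu$ by a factor of at most $e^{C\beta_ln}$. By Lemma 4(a) and Cauchy–Schwarz, replacing $p_v$ by $p_v^{-l}$ changes $U(\varphi)$ in $L^2$ by an arbitrarily small multiple of $\varepsilon$, if $l\ge2$ is large. Fix such an $l$ and put
$$Y=\operatorname{av}_v\varphi(p_v^{-l})\cdot(e_{x_v}-\hat e_v^{(l)}).$$

Under the joint law of data and labels in $\tilde{\mathbb P}$, Hoeffding's inequality gives $\tilde{\mathbb E}e^{cnY^2}\le2$. The law $\mathbb P(d\mathcal D)\tilde\mu(d\sigma)$ has entropy $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$ relative to that joint law. The entropy inequality $\int F\,dP\le\mathrm{KL}(P\|Q)+\log\int e^F\,dQ$ now gives $\mathbb E\langle Y^2\rangle=O(\varepsilon^2)$.

The terms $\hat e_v^{(l)}$ are functions of the data, so they do not affect posterior covariances. By Eq. 9, the modified $U(\varphi)$ has mean square at most
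$$C\,\mathbb E\big[\langle Y^2\rangle\langle\tilde R^2\rangle^{1/2}\big]=o(\varepsilon^2).$$
Thus $\mathcal K=0$, and Lemma 6 contradicts $\|\tilde\Gamma\|=\varepsilon$.

*Step 3: means.* If the assertion for $\tilde m^{\mathcal F}$ fails, replace $\varepsilon$ by $\|\tilde m^{\mathcal F}\|$ along a subsequence. By Eq. 7 and Step 2,
$$\tilde m^{\mathcal F}_{\rm root}=\big[\tilde\Phi(\operatorname{av}\tilde m;\tilde m_J)-\tilde\Phi(\operatorname{av}\tilde p;\tilde p_J)\big]^{\mathcal F}+o(\varepsilon).$$
Since the $A_l$ preserve $\mathcal F$, this gives I. Eq. 8 and Step 2 give II. The functions $a_{\varphi'}$ are now $\mathcal F$-valued, so they vanish by Step 1. Lemma 6 gives a contradiction. ∎

Suppose the hypotheses of Lemma 7 hold and $\|\tilde p-p\|=O(\varepsilon)$. Apply that lemma to both $\tilde{\mathbb P}$ and $\mathbb P$. Eq. 7 then yields
$$\tilde p_{\rm root}-p_{\rm root}=\tilde\Phi(\operatorname{av}\tilde p;\tilde p_J)-\Phi(\operatorname{av}p;p_J)+o(\varepsilon),\tag{13}$$
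and Eq. 8 gives II for $\tilde p-p$. For $\tilde{\mathbb P}=\mathbb P'$, the two maps in Eq. 13 coincide on $\mathcal B$, so $p'-p$ is linear at scale $\varepsilon$.

**Lemma 8.** *The equation $a=\mathcal La$ has no nonzero $\mathcal B$-valued solution in $L^2(\nu)$.*

*Proof.* We work in the common block model on $X$. The plan is to show that $\mathcal L$ is symmetric for a suitable bilinear form, and that the perturbations $\mathbb P^y$ put enough functions in the range of $I-\mathcal L$.

Let $u_y=y(w^{(1)})/w^{(1)}$ at the root. Define $\dot M_y$ from $u_y$ as before, and let $s_y=\mathbf E[\dot M_y\mid M]$. By Eq. 1, Eq. 13 applies to $\mathbb P^y$ with $\varepsilon=h$. For $r=1$ it gives I with the additional term $h\dot M_y$.

The functionals $h^{-1}\mathbb E\operatorname{av}_v\varphi(p_v)\cdot(p^y_v-p_v)$ have a subsequential limit represented by some $a_y\in L^2(\nu)$. Taking first moments in Eq. 5, as in Lemma 6, gives
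$$a_y=\mathcal La_y+s_y.\tag{14}$$

Define the symmetric bilinear form
$$\mathcal E(a,b)=\iint\frac{(a(m')\cdot\kappa m)\,(m'\cdot\kappa b(m))}{m'\cdot\kappa m}\,\nu(dm)\,\nu(dm').$$
Adding a child $m$ changes $M\cdot u_a$ to
$$M\cdot u_a+\frac{\dot M_a\cdot\kappa m+M\cdot\kappa a(m)}{M\cdot\kappa m}.$$
Apply Eq. 10 to the sum in $u_b$. The first term above cancels against the compensator, and we obtain
$$\mathbf E[(M\cdot u_a)(M\cdot u_b)]=\mathcal E(\mathcal La,b)+\iint\frac{(m'\cdot\kappa a(m))(m'\cdot\kappa b(m))}{m'\cdot\kappa m}\,\nu(dm)\,\nu(dm').$$
Hence $\mathcal E(\mathcal La,b)=\mathcal E(a,\mathcal Lb)$. Adding a child does not change $u_y$, so the same calculation gives $\mathbf E[(M\cdot u_y)(M\cdot u_b)]=\mathcal E(s_y,b)$.

Now let $a=\mathcal La$. Eq. 14 and symmetry imply $\mathcal E(s_y,a)=0$ for every $y$. Let $M^\circ,\dot M^\circ$ be $M,\dot M_a$ computed without mark 1 at the root. Given the rest of the star, that mark has density $M^\circ\cdot w$. Since $\int y\,d\varpi_1=0$, we get
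$$\int y(w)\cdot\mathbf E\Big[M^\circ\,\frac{\dot M^\circ\cdot w}{M^\circ\cdot w}\Big]\varpi_1(dw)=0.$$
The inner expectation is therefore constant in $w$, and it vanishes at $w=\mathbf 1$. Expanding at $w=\mathbf 1+\xi$ gives
$$\mathbf E[M^\circ(\dot M^\circ\cdot\xi)(M^\circ\cdot\xi)^i]=0\quad\text{for all }i\ge0\text{ and all }\xi.$$

Powers of linear forms span the polynomials. So $\mathbf E[M^\circ_x\,\dot M^\circ\cdot\nabla q(M^\circ)]=0$ for every polynomial $q$ and every $x$. Summing over $x$ removes the factor $M_x^\circ$. Every polynomial vector field $V$ satisfies
$$V=\nabla(m\cdot V)-\sum_xm_x\nabla V_x,$$
so $\mathbf E[\dot M^\circ\cdot V(M^\circ)]=0$. Thus $\mathbf E[\dot M^\circ\mid M^\circ]=0$.

Finally, $M$ is a function of $(M^\circ,w^{(1)})$, and $\dot M_a$ is linear in $\dot M^\circ$ with coefficients depending on this pair. The conditional law of the mark depends only on $M^\circ$. Hence $a=\mathbf E[\dot M_a\mid M]=0$. ∎

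### G. Proofs of the theorem and corollaries

*Proof of Theorem 1.* Put
$$\varepsilon^2=\|\Gamma\|^2+\|\Gamma'\|^2+\|m^{\mathcal F}\|^2+\|m'^{\mathcal F}\|^2+\|p'-p\|^2.$$

Under $\mathbb P'$, given $N$, the data are a function of independent groups of variables. Group $v$ generates the label and marks of $v$, and supplies the uniform variables for the pairs $uv$ with $u<v$.

We use subadditivity of entropy (16): the entropy $\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$ of a nonnegative function of independent groups is at most the sum of its expected conditional entropies given all groups but one. Apply this to $F=\Lambda/\Lambda'$. The data $\mathcal D-v$, with $v$ deleted, are a function of the other groups, and coarser conditioning increases the expected conditional entropy. So $\mathrm{KL}(\mathbb P\|\mathbb P')$ is at most the sum over $v$ of the conditional relative entropies of the marks and edges of $v$, given $\mathcal D-v$.

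The two conditional densities are $q=\langle\|\mathbf z\|_1\rangle$ and $q'=\langle\|\mathbf z'\|_1\rangle'$, for $r=1$. Since $N$ is Poisson,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le n\,\mathbb E\int\mathcal Q_1(d\mathfrak t)\operatorname{av}_J\Big(q\log\frac q{q'}-q+q'\Big).$$
The integrand is at most $C^{|\mathfrak t|}(q-q')^2$. By Eq. 7 and the agreement of the two models on $\mathcal B$,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le Cn\varepsilon^2+o(1).$$

The left side tends to infinity, so $n\varepsilon^2\to\infty$. By Lemma 7, the first four terms of $\varepsilon^2$ are $o(\varepsilon^2)$. By Eq. 13, $p'-p$ is linear at scale $\varepsilon$. Lemmas 6 and 8 then make the fifth term $o(\varepsilon^2)$ along a subsequence. This is a contradiction. ∎

Lemma 1, the Lipschitz property of the log likelihood and the consequences of closeness also hold for the original Bernoulli models, with the same proofs.

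*Proof of Corollary 1.* If $D_n(\lambda)=o(n)$, the models are close, so the means of all 1-Lipschitz functions agree up to $o(n)$, uniformly. Kantorovich duality gives essential equivalence. Conversely, essential equivalence makes the two means of the log likelihood ratio differ by $o(n)$, so $D_n(\lambda)=o(n)$.

For $\lambda<\lambda_c$, apply Theorem 1 with $\lambda_0=\lambda<\lambda_1<\lambda_c$. Bounded relative entropies imply mutual contiguity, because
$$P(\mathcal A)\log\frac1{Q(\mathcal A)}\le\mathrm{KL}(P\|Q)+\log2.$$
For $\lambda>\lambda_c$, we have $D_n(\lambda)\ge cn$ along a subsequence. By Lemma 1, comparing the log likelihood ratio with $cn/2$ gives exponentially small errors. ∎

*Proof of Corollary 2.* The set $\Theta_\eta=\{\theta':|T(\theta')-T(\theta)|\ge\eta\}$ is compact. For each $\theta'$ in it, the given estimator provides a consistent test against $\theta$ at scale $\lambda_0$. So $D_n(\lambda_0)\to\infty$, and Theorem 1 gives $D_n(\lambda_1)>\varepsilon(\theta')n$ for all large $n$.

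By Lemma 1, w.o.p. the log likelihood at $\theta$ exceeds that at $\theta'$ by $\varepsilon(\theta')n/2$. Moving $\theta'$ to $\theta''$ changes the log likelihood by at most $C\|\theta''-\theta'\|(n+|E|)$, and $|E|\le Cn$ w.o.p. A finite cover of $\Theta_\eta$ therefore gives a margin $c_1n$ over the whole set. Each edge change alters this margin by at most $C$, so it survives $cn$ changes when $c$ is small. ∎

## References

1. Bickel PJ, Chen A (2009) A nonparametric view of network models and Newman–Girvan and other modularities. *Proc Natl Acad Sci USA* 106:21068–21073.
2. Bickel P, Choi D, Chang X, Zhang H (2013) Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann Stat* 41:1922–1943.
3. Bollobás B, Riordan O (2011) Sparse graphs: metrics and random models. *Random Struct Algorithms* 39:1–38.
4. Decelle A, Krzakala F, Moore C, Zdeborová L (2011) Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys Rev E* 84:066106.
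5. Mossel E, Neeman J, Sly A (2015) Reconstruction and estimation in the planted partition model. *Probab Theory Relat Fields* 162:431–461.
6. Hirst J (2019) Optimal couplings between sparse block models. arXiv:1910.05442.
7. Banks J, Moore C, Neeman J, Netrapalli P (2016) Information-theoretic thresholds for community detection in sparse networks. *Proc 29th Conf on Learning Theory*, pp 383–416.
8. Coja-Oghlan A, Efthymiou C, Jaafari N, Kang M, Kapetanopoulos T (2018) Charting the replica symmetric phase. *Commun Math Phys* 359:603–698.
9. Mossel E, Sly A, Sohn Y (2024) Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
10. Talagrand M (2011) *Mean Field Models for Spin Glasses* (Springer, Berlin).
11. El Alaoui A, Krzakala F, Jordan M (2020) Fundamental limits of detection in the spiked Wigner model. *Ann Stat* 48:863–885.
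12. Montanari A (2008) Estimating random variables from random sparse observations. *Eur Trans Telecommun* 19:385–403.
13. Coja-Oghlan A, Krzakala F, Perkins W, Zdeborová L (2018) Information-theoretic thresholds from the cavity method. *Adv Math* 333:694–795.
14. Franz S, Parisi G (1995) Recipes for metastable states in spin glasses. *J Phys I France* 5:1401–1415.
15. Yau HT (1991) Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett Math Phys* 22:63–80.
16. Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford Univ Press, Oxford).
17. Last G, Penrose M (2017) *Lectures on the Poisson Process* (Cambridge Univ Press, Cambridge, UK).
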